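# Tail Bounds for Sums of Random Matrices and the Price of Tractability in Chance Constrained Linear Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Safe approximations of a chance constrained linear matrix inequality become more conservative as the permitted risk decreases. Assuming the randomized Gap Exponential Time Hypothesis, we show that no polynomial time method avoids this. Write the risk as $\epsilon=N^{-\lambda}$, where $N$ bounds the number and order of the matrices. First, consider independent perturbations that equal $\pm1$ with probability $1/(2N)$ each and vanish otherwise, and let $3\le\lambda\le\exp((\ln N)^{1/4})$. For every large constant $a$, the least conservatism attainable in time $N^a$ on the basic one-variable problem is $\Theta(1+\lambda/a)$, so that sampling is optimal. Secondly, consider standard normal perturbations, or those with any fixed nondegenerate mean zero law on $[-1,1]$. For $\lambda$ between a large constant and $N^{1/3}$, every polynomial time method loses a factor $\lambda^c$, where $c>0$ depends on its running time. In particular, for normal and Bernoulli perturbations, inverse polynomial risk is the threshold for constant conservatism. The second result rests on an exact extension of the Motzkin–Straus formula. The optimal exponent in the normal case remains open.

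**Keywords** Chance Constraints · Linear Matrix Inequalities · Non-Commutative Khintchine Inequality · Hardness of Approximation

**Mathematics Subject Classification** 60B20 · 68Q17 · 90C15 · 90C22

## 1 Introduction

Nemirovski [19] and Ben-Tal and Nemirovski [5] proposed to treat the chance constraint

$$\Pr\Big(\mathcal A_0(x)-\sum_i\xi_i\mathcal A_i(x)\succeq0\Big)\ge1-\epsilon \tag{1}$$

by replacing it with a *safe approximation*, that is, an efficiently computable condition on $x$ that implies (1). Here the $\mathcal A_i$ are affine functions with symmetric matrix values, and the $\xi_i$ are independent with mean zero. The approximation has *conservatism* $\alpha$ if it accepts every $x$ that satisfies (1) with $\xi$ replaced by $\alpha\xi$.

Such approximations come from tail bounds for random matrices. Given $N\times N$ matrices $Q_1,\dots,Q_N$, put $S=\sum_i\xi_iQ_i$ and

$$q_\epsilon=\min\{u\ge0:\Pr(\|S\|>u)\le\epsilon\},$$

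where $\|\cdot\|$ is the spectral norm. We shall use the two parameters

$$\sigma^2=\max\Big\{\Big\|\sum_iQ_iQ_i^T\Big\|,\ \Big\|\sum_iQ_i^TQ_i\Big\|\Big\},\qquad \tau=\max_{\|x\|_2=1}\Big\|\sum_ix_iQ_i\Big\|.$$

So settled a conjecture of Nemirovski by deriving the following bound from the non-commutative Khintchine inequality.

**Theorem 1** (So [22, Theorem 4]) *Let the $\xi_i$ be independent, and either all standard normal or all of mean zero and supported on $[-1,1]$. If $N\ge2$ and $\epsilon\le1/N$, then $q_\epsilon\le\sigma\sqrt{8e\ln(N/\epsilon)}$.*

For normal or Bernoulli perturbations, this yields a semidefinite approximation of (1) with conservatism $O(\sqrt{\ln(N/\epsilon)})$. Later work has greatly improved the dependence on the dimension for many families of matrices (see, e.g., [2,3]). We are concerned with the dependence on the risk. For diagonal matrices and normal perturbations, one has $q_\epsilon=\Theta(\tau\sqrt{\ln(1/\epsilon)})$ when $\epsilon\le1/N$, and $\tau$ is easy to compute. A small risk then costs only a constant factor. This suggests the following question.

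**Question** *Can the conservatism of a polynomial time safe approximation of (1) stay bounded as the risk decreases? If not, how fast must it grow?*

To make this precise, take a single variable $x$, with $\mathcal A_0(x)=xI$ and $\mathcal A_i=\left(\begin{smallmatrix}0&Q_i\\Q_i^T&0\end{smallmatrix}\right)$. The least $x$ satisfying (1) is then $q_\epsilon$. An *instance of size $N$* is a list of $N$ matrices of order $N$, whose entries are fractions with numerator and denominator at most $N$ in absolute value. Throughout, we write

$$\epsilon=N^{-\lambda},$$

where $\lambda=\lambda(N)\ge3$ is an integer computable in time $O(N)$. A randomized algorithm has *conservatism $\alpha$* if, on every instance of sufficiently large size, it returns a number in $[q_\epsilon,\alpha q_\epsilon]$ with probability at least $2/3$. Minimizing $x$ over a safe approximation gives such an algorithm. Lower bounds in this model therefore apply to every efficiently solvable safe approximation, whether analytic or based on sampling.

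Our lower bounds are conditional. Call a 3-CNF formula *$\gamma$-unsatisfiable* if every assignment violates at least a $\gamma$ fraction of its clauses. We use the randomized form of the Gap Exponential Time Hypothesis [9,17].

**Hypothesis (Gap-ETH)** *There are $\beta,\gamma\in(0,1/2]$ such that no randomized algorithm with running time $O(2^{\beta M})$ distinguishes, with probability $2/3$, satisfiable from $\gamma$-unsatisfiable 3-CNF formulas with $M$ clauses.*

Our first result concerns *sparse signs*: independent variables that equal $1$ and $-1$ with probability $1/(2N)$ each, and equal $0$ otherwise. They model rare independent faults, and they satisfy the assumptions of Theorem 1.

**Theorem 2** *Assume Gap-ETH. There is a constant $c>0$ with the following property. If the $\xi_i$ are sparse signs, $a\ge4$ is a constant, and $3\le\lambda\le\exp((\ln N)^{1/4})$, then no algorithm with running time $O(N^a)$ has conservatism $c\lambda/a$. Conversely, and unconditionally, conservatism $O(1+\lambda/a)$ is attainable in time $O(N^a)$ for every sufficiently large constant $a$.*

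The law in Theorem 2 depends on $N$. Our second result covers every fixed law allowed by Theorem 1, apart from the point mass at zero.

**Theorem 3** *Assume Gap-ETH. There is a constant $c>0$ with the following property. Let the $\xi_i$ be i.i.d., with a fixed law that is either standard normal, or supported on $[-1,1]$ with mean zero and positive variance. For every constant $a\ge4$ there is a $\lambda_0$ such that, if $\lambda_0\le\lambda\le N^{1/3}$ for all large $N$, then no algorithm with running time $O(N^a)$ has conservatism*

$$\lambda^{c/(a\ln^2a)}.$$

*This holds even for matrices with entries in $\{0,1\}$.*

**Corollary 1** *Let the $\xi_i$ be standard normal or Bernoulli ($\pm1$), and let $3\le\lambda\le N^{1/3}$. If $\lambda$ is bounded, then $q_\epsilon$ can be estimated with constant conservatism in randomized polynomial time. If $\lambda\to\infty$, however slowly, then this is impossible under Gap-ETH.*

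Thus the square root of $\ln(1/\epsilon)$ in So's guarantee cannot be replaced by $(\ln(1/\epsilon))^{o(1)}$ under Gap-ETH. We do not determine the best exponent for fixed laws. Section 3.4 gives slightly weaker bounds under the ordinary Exponential Time Hypothesis (ETH).

The closest earlier lower bounds concern $\tau$, which is the spectral norm of a tensor of order three. It is NP-hard to compute [21,11]. Under ETH it is hard to approximate within $\exp((\ln N)^c)$ for every $c<1/2$ [10,4]; see [12] for a recent account. For normal perturbations, these results transfer to $q_\epsilon$ when $\ln(1/\epsilon)\ge N$, since $\tau$ then determines the quantile up to a constant factor. At moderate risk the term $\sigma\sqrt{\ln N}$ can hide $\tau$ entirely. Theorem 3 therefore needs instances on which $\tau$ is hard to approximate although $\sigma/\tau$ is only a large constant. To our knowledge, no superconstant lower bound on conservatism was known at risks just below inverse polynomial. Our upper bounds use standard arguments. The idea of sampling at moderate risk and then rescaling is due to Nemirovski and Shapiro [20].

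Section 2 collects the probabilistic inequalities we need and computes the norms of two families of matrix sums. Section 3 applies them to prove the results above, and Section 4 states what remains open.

## 2 Norm Estimates for Sums of Matrices

### 2.1 Two probabilistic estimates

The function $\xi\mapsto\|S\|$ is convex and $\tau$-Lipschitz, and $q_{1/2}$ is a median of $\|S\|$. Under the assumptions of Theorem 1, Gaussian concentration and Talagrand's inequality [14, Corollary 4.10] give

$$\Pr(\|S\|>q_{1/2}+\tau u)\le4e^{-u^2/16}\qquad(u>0).$$

In the normal case, the right side can be replaced by $e^{-u^2/2}$. Theorem 1 gives $q_{1/2}\le q_{1/N}\le7\sigma\sqrt{\ln N}$. Hence, for $\epsilon\le1/4$,

$$q_\epsilon\le7\sigma\sqrt{\ln N}+6\tau\sqrt{\ln(1/\epsilon)}. \tag{2}$$

In the other direction, we use Kolmogorov's lower exponential inequality [15, Lemma 8.1]. There is an absolute constant $C$ such that, if $Z$ is a sum of independent mean zero variables bounded by $\mu$ in absolute value, and $V=\operatorname{Var}Z>0$, then

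$$\Pr(Z>u)\ge e^{-u^2/V}\qquad\text{whenever }\ C\sqrt V\le u\le V/(C\mu). \tag{3}$$

For a centered normal $Z$, the same estimate holds for all $u\ge C\sqrt V$.

### 2.2 Matrices indexed by cliques

Let $\Gamma$ be a graph, let $\mathcal K_j$ be its set of cliques with $j$ vertices, and fix integers $t,\ell\ge1$. For $A\in\mathcal K_t$, define $Q_A:\mathbb R^{\mathcal K_\ell}\to\mathbb R^{\mathcal K_{t+\ell}}$ by

$$Q_Ae_B=\begin{cases}e_{A\cup B}&\text{if }A\cup B\in\mathcal K_{t+\ell},\\0&\text{otherwise.}\end{cases} \tag{4}$$

In the first case, $A$ and $B$ are necessarily disjoint. Related matrices indexed by subsets appear in the Kikuchi hierarchy [23]. For the family (4), the parameter $\tau$ depends on $\Gamma$ only through its clique number.

**Theorem 4** *Let $\omega$ be the clique number of $\Gamma$. If $\omega<t+\ell$, then $\tau=0$. Otherwise,*

$$\tau^2=F(\omega):=\binom{t+\ell}{t}\prod_{j=0}^{t-1}\Big(1-\frac{\ell}{\omega-j}\Big).$$

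For $t=\ell=1$, this reads $\tau^2=2(1-1/\omega)$, which is the Motzkin–Straus theorem [18] in the form used by Nesterov [21]. The first half of our proof adapts the argument of Motzkin and Straus.

*Proof* We may assume $\omega\ge t+\ell$. The number $\tau$ is the maximum, over unit vectors $x,y,z$, of

$$T(x,y,z)=\sum_{\substack{A\in\mathcal K_t,\ B\in\mathcal K_\ell\\A\cup B\in\mathcal K_{t+\ell}}}x_Ay_Bz_{A\cup B}.$$

By the arithmetic–geometric mean inequality, $\tau$ is also the maximum of $T$ subject to $W:=\|x\|_2^2+\|y\|_2^2+\|z\|_2^2=3$, and every maximizer consists of unit vectors. We may restrict to nonnegative vectors.

We first reduce to a complete graph. Call the union of the indices of all nonzero coordinates of $x,y,z$ the *support*, and choose a maximizer with smallest support. Suppose that it contains nonadjacent vertices $u$ and $v$. No index contains both. For $p,p'\ge0$, multiply every coordinate whose index contains $u$ by $\sqrt p$, and every coordinate whose index contains $v$ by $\sqrt{p'}$.

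In each term of $T$, the clique $A\cup B$ contains at most one of $u,v$. Each of its vertices lies in exactly two of the three indices $A$, $B$, $A\cup B$. After rescaling, we therefore have

$$T=T_0+pT_u+p'T_v,\qquad W=W_0+pW_u+p'W_v,$$

with $W_u,W_v>0$. On the segment $\{p,p'\ge0:W=3\}$, the affine function $T$ is maximized at the interior point $(1,1)$, so it is constant. An endpoint gives a maximizer with smaller support, a contradiction. Thus the support is a clique. Enlarging a clique cannot decrease $\tau$, so it remains to treat the complete graph on $\omega$ vertices.

For this graph, choose a nonnegative maximizer that minimizes the sum of the fourth powers of all coordinates. Let $\pi$ be the transposition of two vertices $u,v$. Put $x'_A=((x_A^2+x_{\pi A}^2)/2)^{1/2}$, and define $y'$ and $z'$ likewise. These are unit vectors.

If $A$ and $B$ are disjoint, then $A$, $B$ and $A\cup B$ cannot all meet $\{u,v\}$ in exactly one vertex. Hence $\pi$ fixes at least one of the three sets. Factoring out the corresponding coordinate and applying the Cauchy–Schwarz inequality to the other two gives

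$$x_Ay_Bz_{A\cup B}+x_{\pi A}y_{\pi B}z_{\pi(A\cup B)}\le2x'_Ay'_Bz'_{A\cup B}.$$

Summing over $(A,B)$ shows that $(x',y',z')$ is again a maximizer. Its sum of fourth powers is strictly smaller unless $x,y,z$ are invariant under $\pi$. Since $\pi$ was arbitrary, each of $x,y,z$ is a constant vector.

The number of terms of $T$ is $E=\binom\omega{t+\ell}\binom{t+\ell}t=\binom\omega\ell\binom{\omega-\ell}t$. Consequently,

$$\tau^2=\frac{E^2}{\binom\omega t\binom\omega\ell\binom\omega{t+\ell}}=\binom{t+\ell}t\frac{\binom{\omega-\ell}t}{\binom\omega t}=F(\omega).\qquad\square$$

The parameter $\sigma$ is easy to bound. Both $\sum_AQ_A^TQ_A$ and $\sum_AQ_AQ_A^T$ are diagonal, and each diagonal entry counts certain sets $A$. If $\Gamma$ has at most $n$ vertices, it follows that

$$\sigma^2\le\binom nt. \tag{5}$$

The two parameters of the construction have separate roles. When $t\le\ell$, the order of the matrices is governed by $\ell$, whereas the ratio $\sigma/\tau$ is exponential only in $t$. This will let us treat every level of risk in the range of Theorem 3.

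### 2.3 Sums of few projections

The second family uses the fingerprints of Buhrman, Cleve, Watrous and de Wolf [6]. Let $P$ be a prime. Identify a string $w\in\{0,1\}^n$ with the polynomial $w(z)=\sum_iw_iz^{i-1}$ over $\mathbb F_P$, and put

$$\phi(w)=P^{-1/2}\sum_{z\in\mathbb F_P}e_z\otimes e_{w(z)}\in\mathbb R^{P^2}.$$

These are unit vectors. Distinct polynomials of degree less than $n$ agree at fewer than $n$ points, so $0\le\phi(w)^T\phi(w')\le n/P$ for $w\ne w'$.

Let $\mathcal E$ be a finite set of *registers*. A *pattern* assigns strings in $\{0,1\}^n$ to some of the registers. Two patterns *conflict* if they assign different strings to the same register. To a pattern we associate the orthogonal projection on $(\mathbb R^{P^2})^{\otimes\mathcal E}$ that acts as $\phi(w)\phi(w)^T$ on each register assigned a string $w$, and as the identity on the other registers.

**Proposition 1** *Let $P\ge2n|\mathcal E|r^2$. Consider a list of at most $r$ patterns, with projections $\Pi_i$, and let $\kappa$ be the largest size of a sublist without conflicts. Then*

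$$\kappa\le\Big\|\sum_i\Pi_i\Big\|\le\kappa+1.$$

*Proof* The projections of a sublist without conflicts fix a common tensor product of unit vectors. This gives the lower bound.

For the upper bound, fix a register. Let the columns of $\Phi$ be the distinct fingerprints that the list assigns to it, and put $H=\Phi^T\Phi$. Then $\|H-I\|\le rn/P\le1/2$. The matrix $\tilde\Phi=\Phi H^{-1/2}$ has orthonormal columns, and

$$\|\Phi-\tilde\Phi\|=\|H^{1/2}-I\|\le rn/P.$$

On every register, replace each fingerprint by the corresponding column of $\tilde\Phi$. This gives projections $\tilde\Pi_i$ with $\|\Pi_i-\tilde\Pi_i\|\le2|\mathcal E|rn/P\le1/r$. The $\tilde\Pi_i$ commute, and $\tilde\Pi_i\tilde\Pi_j=0$ whenever patterns $i$ and $j$ conflict. A common eigenvector is thus fixed by at most $\kappa$ of them. Hence $\|\sum_i\tilde\Pi_i\|\le\kappa$, and the triangle inequality finishes the proof. $\square$

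## 3 Applications

### 3.1 What sampling achieves

We begin with the upper bounds against which the lower bounds should be measured.

**Proposition 2** *Let $1\le b\le\lambda/3$. Using $\lceil N^{2b}\rceil$ samples of $\|S\|$, one can attain conservatism $2\lceil\lambda/b\rceil$ for Bernoulli variables or sparse signs, and conservatism $1+\sqrt{2\lambda/b}$ for standard normal variables.*

*Proof* Let $\theta$ be the largest sample, and put $\delta=N^{-b}/2$. The event $\theta>q_\epsilon$ has probability at most $\lceil N^{2b}\rceil\epsilon\le2/N$. Since $\Pr(\|S\|\ge q_\delta)\ge\delta$, the event $\theta<q_\delta$ has probability at most $e^{-N/2}$. We may therefore fix $\theta$ with $q_\delta\le\theta\le q_\epsilon$.

For Bernoulli variables and sparse signs, we use the stopping argument of Hoffmann-Jørgensen (see [15, Chapter 6]). Let $\mu=\max_i\|Q_i\|$. Condition on the coefficient of a largest matrix being nonzero, and on all other coefficients. At least one of its two signs gives $\|S\|\ge\mu$. Thus $\Pr(\|S\|\ge\mu)\ge1/(2N)>\epsilon$, and so $\mu\le q_\epsilon$.

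Now add the terms of $S$ in order, and start a new block whenever the norm of the sum of the current block exceeds $\theta$. A completed block has norm at most $\theta+\mu$. Apply Lévy's inequality [15, Proposition 2.3] to $S$, with the terms not yet used listed first. It shows that, given the past, another block is completed with probability at most $2\Pr(\|S\|>\theta)\le N^{-b}$. With $j=\lceil\lambda/b\rceil$, we obtain

$$\Pr(\|S\|>j(\theta+\mu))\le N^{-bj}\le\epsilon.$$

Hence $j(\theta+\mu)\in[q_\epsilon,2jq_\epsilon]$.

In the normal case, $\|S\|\ge\tau|g|$ for a suitable standard normal variable $g$. The inequality $\theta\ge q_\delta$ therefore gives $\theta\ge\tau\sqrt{b\ln N}$ for large $N$. It also gives $\theta\ge q_{1/2}$. By Gaussian concentration,

$$q_\epsilon\le q_{1/2}+\tau\sqrt{2\lambda\ln N}\le\big(1+\sqrt{2\lambda/b}\big)\theta,$$

and we return the right side. $\square$

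Computing the samples and norms to polynomially many bits affects only the constants, and the running time is $N^{2b+O(1)}$. Taking $b=\min\{\lambda/3,a/3\}$ proves the converse part of Theorem 2. Taking $b=1$ proves the first assertion of Corollary 1.

In the next two subsections, $\gamma\in(0,1/2]$ is fixed, the input is a 3-CNF formula with $M$ clauses, $M$ is sufficiently large, and $D$ is an integer with $20\le D\le M^{1/20}$. We pad instances to size $N$ with zero rows, zero columns and zero matrices. This does not change $q_\epsilon$.

### 3.2 Sparse signs

The following reduction groups clauses by means of a random disperser, as Chalermsook et al. [7] do for parameterized clique problems. Proposition 1 then represents consistency between the groups by matrices of small order.

**Proposition 3** *Let $N=2^{\lceil24M/D\rceil}$ and $3\le\lambda\le\exp((\ln N)^{1/4})$, and let the $\xi_i$ be sparse signs. In randomized time $O(N^4)$, one can construct an instance of size $N$ such that:*

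*(a) if the formula is satisfiable, then $q_\epsilon\ge\lambda/3$;*

*(b) if it is $\gamma$-unsatisfiable, then $q_\epsilon\le5D/\gamma$ with probability at least $0.99$ over the construction.*

*Proof* Put

$$k=\lfloor\lambda/2\rfloor,\qquad s=\lceil(4/\gamma)\ln(2k)\rceil,\qquad G=sD,\qquad K=\lceil4D/\gamma\rceil.$$

Since $\ln\lambda=O(M^{1/4})$, we have $G=O(M^{3/10})$. Divide the clauses into $G$ groups of at most $2M/G$ clauses each. Let $V_g$ be the set of variables that occur in group $g$.

Choose sets $T_1,\dots,T_k\subseteq\{1,\dots,G\}$ independently, each by $s$ uniform draws with replacement. We claim that, with probability at least $0.99$,

$$\text{every set of at least }\gamma G/2\text{ groups is disjoint from fewer than }K\text{ of the }T_j. \tag{6}$$

Indeed, by a union bound, the probability that (6) fails is at most

$$2^Gk^Ke^{-\gamma sK/2}\le e^{sD-\gamma sK/4}\big(ke^{-\gamma s/4}\big)^K\le2^{-K}.$$

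A *label* is a pair $(j,f)$, where $f$ is an assignment to $\bigcup_{g\in T_j}V_g$ that satisfies all clauses in the groups of $T_j$. There are at most $2M/D$ such clauses. The number of labels is therefore

$$h\le k2^{6M/D}\le\sqrt N.$$

Take one register for each ordered pair $(g,g')$ of groups, allowing $g=g'$. Whenever $g\in T_j$ or $g'\in T_j$, the pattern of $(j,f)$ assigns to this register the restriction of $f$ to $V_g\cap V_{g'}$, padded with zeros to length $n=3M$. If two labels disagree on a variable, then their patterns conflict.

Put $r=2\lambda$, and choose a prime $P$ between $6MG^2r^2$ and $12MG^2r^2$. The instance consists of the projections of the $h$ patterns. Their order is $P^{2G^2}$. This is at most $N$, because

$$G^2\ln P=O(M^{17/20})\qquad\text{and}\qquad\ln N\ge M^{19/20}.$$

Their nonzero entries are reciprocals of integers at most $N$, and they can all be written down in time $O(N^4)$.

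Suppose that the formula is satisfiable. The restrictions of a satisfying assignment give $k$ labels without conflicts. Consider the event that these labels have coefficient $1$ and all other labels have coefficient $0$. Its probability is at least

$$(2N)^{-k}(1-1/N)^h\ge\tfrac12(2N)^{-k}>N^{-2k}\ge\epsilon.$$

On this event, $\|S\|\ge k$ by Proposition 1. Hence $q_\epsilon\ge k\ge\lambda/3$, which proves (a).

Now suppose that the formula is $\gamma$-unsatisfiable and that (6) holds. Any set of labels without conflicts consists of restrictions of a single assignment, so these labels have distinct indices $j$. That assignment violates clauses in at least $\gamma G/2$ groups, and the sets $T_j$ of the labels avoid all those groups. By (6), there are fewer than $K$ such labels.

If at most $r$ labels have nonzero coefficients, then Proposition 1 and the relations

$$-\sum_{\xi_i\ne0}Q_i\preceq S\preceq\sum_{\xi_i\ne0}Q_i$$

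give $\|S\|\le K$. The probability that more than $r$ labels have nonzero coefficients is at most $(h/N)^{r+1}\le N^{-r/2}=\epsilon$. Thus $q_\epsilon\le K\le5D/\gamma$, which proves (b). $\square$

*Proof of Theorem 2* Only the lower bound remains. Take $D=\lceil100a/\beta\rceil$, so that $N^a=O(2^{\beta M/4})$. The ratio between the bounds in Proposition 3 is $\gamma\lambda/(15D)$. This exceeds $c\lambda/a$ for $c=\beta\gamma/2000$.

An algorithm with conservatism $c\lambda/a$ would therefore return at least $\lambda/3$ in case (a), and less than $\lambda/3$ in case (b), with overall probability at least $0.65$. A constant number of independent repetitions and a majority vote would contradict Gap-ETH. $\square$

### 3.3 Normal and bounded perturbations

When the law is fixed, a constant fraction of the coefficients are typically nonzero, and Proposition 1 no longer applies. We use the clique matrices instead. Passing to large subsets in order to amplify a gap is familiar from birthday repetition [1,16,17]. Here Theorem 4 gives the amplification exactly, while (5) controls the typical size of $\|S\|$.

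**Proposition 4** *Fix a law as in Theorem 3, and let $v$ be its variance. Put $\ell=\lceil M/D\rceil$, $R=6D$ and $N=R^{4\ell}$, and suppose that $R^2\le\lambda\le N^{1/3}$. In time $O(N^4)$, one can construct an instance of size $N$ with entries in $\{0,1\}$ such that, for an explicit number $u_0>0$:*

*(a) if the formula is satisfiable, then $q_\epsilon\ge\dfrac{\sqrt v}{19}\,\lambda^{\gamma/(8D\ln R)}\,u_0$;*

*(b) if it is $\gamma$-unsatisfiable, then $q_\epsilon\le u_0$.*

*Proof* Let $\Gamma$ have one vertex for each occurrence of a literal in a clause. Join two vertices if they belong to different clauses and their literals are not complementary. There are at most $3M$ vertices, and the clique number is the largest number of simultaneously satisfiable clauses. It equals $M$ in case (a). In case (b), it is at most $\omega_0=\lfloor(1-\gamma)M\rfloor$.

Set $t=\lfloor\ln\lambda/(2\ln R)\rfloor$. The assumptions on $\lambda$ give

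$$1\le t\le\ell,\qquad R^t\le\lambda,\qquad t\ge\frac{\ln\lambda}{4\ln R}. \tag{7}$$

Also, $\omega_0\ge3\ell$ for large $M$. Consider the matrices (4), and put $\tau_0=F(\omega_0)^{1/2}$ and $\tau_1=F(M)^{1/2}$. The function $F$ is increasing. By Theorem 4, we have $\tau=\tau_1$ in case (a) and $\tau\le\tau_0$ in case (b).

We need two estimates. First, $\ln\frac{1-p}{1-p'}\ge p'-p$ for $0\le p\le p'<1$. Therefore

$$2\ln\frac{\tau_1}{\tau_0}\ge\sum_{j=0}^{t-1}\Big(\frac\ell{\omega_0-j}-\frac\ell{M-j}\Big)\ge\frac{\gamma t\ell}M\ge\frac{\gamma t}D.$$

Together with (7), this gives

$$\tau_1/\tau_0\ge\lambda^{\gamma/(8D\ln R)}. \tag{8}$$

Secondly, each factor $1-\ell/(\omega_0-j)$ is at least $1/2$, so $\tau_0^2\ge(\ell/2)^t/t!$. By (5) and (7),

$$\sigma^2\le\frac{(3M)^t}{t!}\le\Big(\frac{6M}\ell\Big)^t\tau_0^2\le\lambda\tau_0^2. \tag{9}$$

The number of vertex sets of size at most $2\ell$ is at most $(3eM/(2\ell))^{2\ell}\le\sqrt N$. Thus there are at most $\sqrt N$ matrices $Q_A$, each with at most $\sqrt N$ rows and columns. Our instance contains $r=\sqrt N$ copies of each, with independent coefficients $\xi_{A,1},\dots,\xi_{A,r}$. It can be constructed in time $O(N^4)$. Taking these copies multiplies both $\sigma$ and $\tau$ by $\sqrt r$. Put

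$$L=\ln(1/\epsilon)=\lambda\ln N,\qquad u_0=13\tau_0\sqrt{rL}.$$

In case (b), inequalities (2) and (9) give

$$q_\epsilon\le7\tau_0\sqrt{r\lambda\ln N}+6\tau_0\sqrt{rL}=u_0.$$

In case (a), choose unit vectors $y,z$ with $\sum_A(z^TQ_Ay)^2=\tau_1^2$. The variable

$$Z=z^TSy=\sum_{A}\sum_{j=1}^r\xi_{A,j}\,z^TQ_Ay$$

has variance $V=vr\tau_1^2$. In the bounded case, each summand is at most $\tau_1$ in absolute value. Take $u=\sqrt{VL/2}$. As $M\to\infty$, we have $L\to\infty$ and $L\le N^{1/3}\ln N=o(r)$, so the conditions of (3) hold. For either type of law,

$$\Pr(\|S\|>u)\ge\Pr(Z>u)\ge e^{-L/2}>\epsilon.$$

Hence $q_\epsilon\ge\tau_1\sqrt{vrL/2}$. Assertion (a) follows from (8) and $13\sqrt2<19$. $\square$

*Proof of Theorem 3* Take $D=\lceil C_1a\ln a\rceil$, where $C_1$ is a sufficiently large constant depending only on $\beta$. Since $\ln N=4\lceil M/D\rceil\ln(6D)$, we then have $N^a=O(2^{\beta M/2})$. For some $c>0$ depending only on $\beta$ and $\gamma$,

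$$\frac\gamma{8D\ln R}\ge2\eta,\qquad\text{where }\ \eta=\frac c{a\ln^2a}.$$

Choose $\lambda_0\ge R^2$ with $\lambda_0^\eta\ge38/\sqrt v$. The two cases of Proposition 4 then satisfy $q_\epsilon\ge2\lambda^\eta u_0$ and $q_\epsilon\le u_0$, respectively. An algorithm with conservatism $\lambda^\eta$ would distinguish them in time $O(2^{\beta M/2})$, contrary to Gap-ETH. $\square$

If $\lambda\to\infty$, then for every fixed $a$ the bound in Theorem 3 eventually applies and tends to infinity. This completes the proof of Corollary 1.

### 3.4 Bounds under the Exponential Time Hypothesis

The randomized ETH asserts that, for some $\beta>0$, no bounded-error algorithm decides the satisfiability of 3-CNF formulas with $n$ variables in time $O(2^{\beta n})$. It suffices for the following versions of our results.

**Theorem 5** *Assume the randomized ETH. There is a constant $C$ such that no polynomial time algorithm has:*

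*(a) conservatism $\lambda/(\ln\ln N)^C$ for sparse signs, when $3\le\lambda\le\exp((\ln N)^{1/4})$;*

*(b) conservatism $\lambda^{1/(\ln\ln N)^C}$ for a fixed law as in Theorem 3, when $\exp((\ln\ln N)^{C+1})\le\lambda\le N^{1/3}$.*

*Proof* Combine the sparsification lemma [13] with Dinur's PCP theorem, which has proof length $n(\ln n)^{O(1)}$ [8]. Under the randomized ETH, they give constants $\gamma\in(0,1/2]$ and $C_0>0$ such that satisfiable and $\gamma$-unsatisfiable formulas with $M$ clauses cannot be distinguished in randomized time $O(2^{M/(\ln M)^{C_0}})$.

Apply Propositions 3 and 4 with $D=\lceil(\ln M)^{C_0+1}\rceil$. In both cases,

$$\ln N=o\big(M/(\ln M)^{C_0}\big),\qquad\ln\ln N=(1+o(1))\ln M.$$

Thus no algorithm with running time polynomial in $N$ can separate the two cases of either proposition.

Put $C=C_0+2$. For large $M$, the ratio $\gamma\lambda/(15D)$ from Proposition 3 exceeds $\lambda/(\ln\ln N)^C$. This proves (a). For (b), we have $\lambda\ge R^2$ and $\gamma/(8D\ln R)\ge2/(\ln\ln N)^C$ for large $M$. Moreover, $\lambda^{1/(\ln\ln N)^C}\ge\ln N$, which absorbs the factor $\sqrt v/19$ in Proposition 4. $\square$

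## 4 Conclusion

Under Gap-ETH, the growth of conservatism with $\ln(1/\epsilon)/\ln N$ is a feature of chance constrained linear matrix inequalities themselves. No efficiently computable moment inequality can remove it. For sparse signs, in the range of Theorem 2, we have determined the trade-off between time and conservatism in estimating $q_\epsilon$ up to a constant factor. For normal and Bernoulli perturbations, we have located the risk at which constant conservatism ceases to be attainable.

Two questions remain. The exponent in Theorem 3 tends to zero as $a$ grows, whereas sampling gives the exponent $1/2$ in the normal case. Is there a positive exponent that holds for all polynomial running times under a worst-case hypothesis? It would also be valuable to prove corresponding lower bounds on the size of semidefinite safe approximations without any complexity assumption.

## References

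1. Aaronson, S., Impagliazzo, R., Moshkovitz, D.: AM with Multiple Merlins. In: Proceedings of CCC, pp. 44–55 (2014)
2. Bandeira, A.S., Boedihardjo, M.T., van Handel, R.: Matrix Concentration Inequalities and Free Probability. Inventiones Mathematicae **234**, 419–487 (2023)
3. Bandeira, A.S., Kunisky, D., Nizić-Nikolac, P., Pesenti, L., Wang, R.: Matrix Concentration and Equivalent Operators on Fock Spaces. arXiv:2610.01982 (2026)
4. Barak, B., Brandão, F.G.S.L., Harrow, A.W., Kelner, J.A., Steurer, D., Zhou, Y.: Hypercontractivity, Sum-of-Squares Proofs, and Their Applications. In: Proceedings of STOC (2012)
5. Ben-Tal, A., Nemirovski, A.: On Safe Tractable Approximations of Chance-Constrained Linear Matrix Inequalities. Mathematics of Operations Research **34**(1), 1–25 (2009)
6. Buhrman, H., Cleve, R., Watrous, J., de Wolf, R.: Quantum Fingerprinting. Physical Review Letters **87**, 167902 (2001)
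7. Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D., Trevisan, L.: From Gap-ETH to FPT-Inapproximability: Clique, Dominating Set, and More. In: Proceedings of FOCS (2017)
8. Dinur, I.: The PCP Theorem by Gap Amplification. Journal of the ACM **54**(3), Article 12 (2007)
9. Dinur, I.: Mildly Exponential Reduction from Gap-3SAT to Polynomial-Gap Label-Cover. ECCC Report TR16-128 (2016)
10. Harrow, A.W., Montanaro, A.: Testing Product States, Quantum Merlin-Arthur Games and Tensor Optimization. Journal of the ACM **60**(1), Article 3 (2013)
11. Hillar, C.J., Lim, L.-H.: Most Tensor Problems Are NP-Hard. Journal of the ACM **60**(6), Article 45 (2013)
12. Hopkins, S.B., Tiegel, S.: Algorithms with Polynomially-Improved Approximation Factors for the $2\to q$ Norm, and Applications. arXiv:2605.25303 (2026)
13. Impagliazzo, R., Paturi, R., Zane, F.: Which Problems Have Strongly Exponential Complexity? Journal of Computer and System Sciences **63**(4), 512–530 (2001)
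14. Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society, Providence (2001)
15. Ledoux, M., Talagrand, M.: Probability in Banach Spaces: Isoperimetry and Processes. Springer, Berlin (1991)
16. Manurangsi, P.: Almost-Polynomial Ratio ETH-Hardness of Approximating Densest $k$-Subgraph. In: Proceedings of STOC (2017)
17. Manurangsi, P., Raghavendra, P.: A Birthday Repetition Theorem and Complexity of Approximating Dense CSPs. In: Proceedings of ICALP (2017)
18. Motzkin, T.S., Straus, E.G.: Maxima for Graphs and a New Proof of a Theorem of Turán. Canadian Journal of Mathematics **17**, 533–540 (1965)
19. Nemirovski, A.: Sums of Random Symmetric Matrices and Quadratic Optimization under Orthogonality Constraints. Mathematical Programming **109**, 283–317 (2007)
20. Nemirovski, A., Shapiro, A.: Scenario Approximations of Chance Constraints. In: Probabilistic and Randomized Methods for Design under Uncertainty, pp. 3–47. Springer, London (2006)
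21. Nesterov, Yu.: Random Walk in a Simplex and Quadratic Optimization over Convex Polytopes. CORE Discussion Paper 2003/71 (2003)
22. So, A.M.-C.: Moment Inequalities for Sums of Random Matrices and Their Applications in Optimization. Mathematical Programming **130**, 125–151 (2011)
23. Wein, A.S., El Alaoui, A., Moore, C.: The Kikuchi Hierarchy and Tensor PCA. In: Proceedings of FOCS (2019)
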